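# A Sharp Threshold for Pose Filtering on SE(3) with Prescribed Performance and Competitive Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prescribed-performance pose filter keeps its measurement residuals inside a given funnel. This requirement alone does not stop the estimate from following the noise. This paper asks when a causal filter can keep the funnel with a total correction of at most a constant multiple of the least correction possible in hindsight, plus a constant. The setting is sampled direction and landmark measurements, with features in general position and noise that stays inside the funnel. The answer is decided by an explicit non-collinearity margin $\lambda$ of the steady-state funnel. If $\lambda>1$, such a filter exists and works from every initial estimate. If $\lambda<1$, none exists, even with randomization. The case $\lambda=1$ is left open. For landmarks with a common funnel radius, the threshold is half the smallest altitude of a landmark triangle. Below the threshold, with bounded position, bias and sampling intervals, a randomized version handles an unknown constant velocity bias at an additional expected cost of order $\log t$, and this order is optimal. No bound on computation or memory is claimed.

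## I. Introduction

A rigid body can find its attitude and position by comparing known directions and landmarks with their body-frame measurements. Static methods such as QUEST [2] and singular value decomposition [3] make this comparison afresh at each instant, so the noise passes into the estimate. Filters on $\mathbb{SO}(3)$ and $\mathbb{SE}(3)$ [4], [5] instead integrate the measured velocity and add a correction. For bounded noise, set-membership methods [6], [7] enclose the attitudes or poses that agree with the data.

Funnel control [8] and prescribed performance control [9] confine an error to a shrinking set chosen by the designer. A version on Riemannian manifolds appears in [10]. Hashim, Brown and McIsaac [1] brought the idea to pose filtering, aiming at guaranteed performance with low-cost sensors. Their theorem assumes noise-free measurements, and robustness is examined by simulation. With noise, a funnel around the measurements can be kept by an estimate that does no filtering at all. The remaining question is whether it can be kept with little correction, ideally with no more than the errors of the velocity sensors make necessary.

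For convex constraints, the analogous question is convex body chasing [11]. A finite competitive ratio was proved in [12], and ratios linear in the dimension in [13], [14]. Chasing has also been used to select consistent models in robust control [15]. The poses compatible with a measurement do not form a convex set, however, and for general nonconvex requests the competitive ratio is unbounded [16]. Convex relaxations of pose problems are known to be tight for sufficiently small noise [17], [18], but those results do not bound the motion of a causal estimate.

This paper answers the question for sampled measurements, features in general position and noise inside the funnel. The deciding condition is a robust form of the usual non-collinearity assumption, measured by the margin $\lambda$ in (9).

1. For $\lambda>1$, a deterministic filter keeps the funnel and is competitive with the best noncausal estimate. Its correction is bounded in terms of the initial error and the accumulated velocity error, however the measurement noise varies (Theorem 1 and Corollary 1).
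2. For $\lambda<1$, no causal filter has either correction bound, even if it is randomized (Theorem 2).
3. For the componentwise specification of [1], no deterministic filter is competitive, whatever the funnel widths (Proposition 1).
4. Below the threshold, and under boundedness assumptions, an unknown constant bias adds an expected cost of order $\log t$ (Theorem 3). If the funnel is constant and the noise density is bounded below on it, the same bound holds for the cumulative squared true error (Corollary 2).

To the best of the author's knowledge, no earlier pose filter has a guarantee of this kind. The new ingredients are a global inequality for rigid configurations, a rounding from averages of poses to poses that preserves every funnel, and a construction showing that the threshold is exact. The chasing rule [13], the server lower bound [16] and the switching rule [20] are taken from the literature.

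Section II fixes notation and states the cited results. Section III formulates the problem. Section IV gives the filter and the matching lower bounds. Section V evaluates the threshold in examples, and Section VI concludes.

## II. Preliminaries of $\mathbb{SE}(3)$

All vector norms are Euclidean, and $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$. A pose and a velocity $\mathcal Y=(\Omega,V)\in\mathbb R^6$ are written as
$$
T=\begin{bmatrix}R&P\\0&1\end{bmatrix}\in\mathbb{SE}(3),\qquad
[\mathcal Y]_\wedge=\begin{bmatrix}[\Omega]_\times&V\\0&0\end{bmatrix},
$$
where $R\in\mathbb{SO}(3)$ and $[\Omega]_\times v=\Omega\times v$. Also $\|R\|_I=\frac14\mathrm{Tr}(\mathbf I_3-R)$.

There are $N$ known features $p_j\in\mathbb R^3$. Put $\chi_j=1$ for a landmark and $\chi_j=0$ for a direction. A rigid motion $G$ with rotation $Q$ and translation $a$ acts isometrically on $x=(x_1,\dots,x_N)\in\mathbb R^{3N}$ by $(G\cdot x)_j=Qx_j+\chi_ja$. Let $\mathcal M$ be the orbit of $p=(p_1,\dots,p_N)$, which is a closed set. Define
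$$
h(T)=T^{-1}\cdot p,\qquad d(T,T')=\|h(T)-h(T')\|. \tag{1}
$$
Thus $h_j(T)=R^\top(p_j-\chi_jP)$ is feature $j$ seen from the body.

The tangent vectors to $\mathcal M$ at $m$ have blocks $\Omega\times m_j+\chi_jV$. A vector $f\in\mathbb R^{3N}$ is orthogonal to all of them exactly when
$$
\sum_j\chi_jf_j=0,\qquad \sum_jm_j\times f_j=0. \tag{2}
$$
Such an $f$ is called *balanced at $m$*.

Two results on online algorithms will be used.

**Fact 1** (Sellke [13, Theorem 1.1]). Let $z_0\in\mathbb R^n$, and let nonempty compact convex sets $\mathcal K_1,\mathcal K_2,\dots$ be revealed one at a time. A deterministic causal rule, the functional Steiner point, selects $z_k\in\mathcal K_k$ such that
$$
\sum_{k\le K}\|z_k-z_{k-1}\|\le n\sum_{k\le K}\|z'_k-z'_{k-1}\|
$$
for every $K$ and every sequence with $z'_0=z_0$ and $z'_k\in\mathcal K_k$.

**Fact 2** (Karloff, Rabani and Ravid [16]). A player moves in a metric space with $n$ points and pays the distance travelled. Each request names a point that the player must avoid at that step. This is the $(n-1)$-server problem, with the player as the uncovered point. Suppose a randomized causal strategy has expected cost at most $c$ times the offline optimum, plus a constant, on every request sequence fixed in advance. Then $c=\Omega(\log\log n)$, uniformly over metric spaces.

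## III. Problem Formulation

### A. Pose Dynamics and Measurements

The pose and the measured velocity satisfy
$$
\dot T=T[\mathcal Y]_\wedge,\qquad \mathcal Y_m=\mathcal Y+b+\omega, \tag{3}
$$
where $b$ is a constant bias and $\mathcal Y,\omega$ are locally integrable. Put $t_0=0$. At increasing times $t_k\to\infty$, $k\ge1$, the sensors return
$$
y_{j,k}=h_j(T_k)+\nu_{j,k},\qquad T_k=T(t_k). \tag{4}
$$
The term $\nu_{j,k}$ includes any bias of the vector sensors.

Let $\mathcal C$ be the set of nonzero $c\in\mathbb R^N$ such that $\sum_jc_j\chi_j=0$ and $c$ has at most three nonzero entries, at most two of which belong to directions.

**Assumption 1** (General position). There are $N\ge3$ features, at least one is a landmark, and $\sum_jc_jp_j\ne0$ for all $c\in\mathcal C$.

The last condition excludes five degeneracies: a zero direction, two parallel directions, two coincident landmarks, three collinear landmarks, and two landmarks aligned with a direction.

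Under Assumption 1, two independent vectors have the form $\sum_jc_jp_j$ with $c\in\mathcal C$, and their images under $R^\top$ are linear functions of $h(T)$. Hence $R$ is a Lipschitz function of $h(T)$. A landmark then determines $P$. It follows that $h$ is a homeomorphism onto $\mathcal M$ and that $d$ is a complete right-invariant metric.

### B. Prescribed Performance

Following [9], take performance functions
$$
\xi_j(t)=(\xi_j^0-\xi_j^\infty)e^{-l_jt}+\xi_j^\infty,\qquad \xi_j^0\ge\xi_j^\infty>0,\quad l_j>0.
$$
A *record* consists of a motion and its sensor errors. It is *admissible* if $\|\nu_{j,k}\|\le\xi_j(t_k)$ for all $j,k$. On every admissible record the estimate must satisfy
$$
\|h_j(\hat T_k)-y_{j,k}\|\le\xi_j(t_k)\qquad(1\le j\le N,\ k\ge1). \tag{5}
$$
This also bounds the true error: $d(\hat T_k,T_k)\le2\|\xi(t_k)\|$.

Starting from any $\hat T_0$, the estimate follows $\dot{\hat T}=\hat T[\mathcal Y_m]_\wedge$ between samples. At $t_k$ the filter moves it from the predicted value $\hat T_k^-$ to $\hat T_k$, using only the data received so far. The *total correction* is
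$$
A_K=\sum_{k\le K}d(\hat T_k^-,\hat T_k). \tag{6}
$$
Let $A_K^\star$ be the least value of (6) subject to (5) when all the data are known in advance. A causal filter is *competitive* if it satisfies (5) and there are constants $C,C_0$ with $\mathbb EA_K\le CA_K^\star+C_0$ for all admissible records and all $K$. The expectation is over the filter's random choices, if any. Records do not depend on those choices.

Let $\Phi$ be the dead-reckoned pose, so that $\dot\Phi=\Phi[\mathcal Y_m]_\wedge$ and $\Phi(0)=\hat T_0$. Put $m_k=\Phi(t_k)\cdot h(\hat T_k)$ and
$$
F_k=\{m\in\mathcal M:\ \|m_j-(\Phi(t_k)\cdot y_k)_j\|\le\xi_j(t_k)\ \text{for all }j\}. \tag{7}
$$
Here $j$ indexes blocks and $k$ indexes samples. The vector $\Phi\cdot h(\hat T)$ is constant between samples. Therefore (5) says that $m_k\in F_k$, and $A_K=\sum_{k\le K}\|m_k-m_{k-1}\|$.

On an admissible record, the curve $\Phi\cdot h(T)$ passes through every $F_k$. Write $b+\omega=(\delta_\Omega,\delta_V)$. Differentiation shows that the length of this curve up to $t_K$ is
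$$
D_K=\int_0^{t_K}\Big(\sum_j\|\delta_\Omega\times h_j(T)+\chi_j\delta_V\|^2\Big)^{1/2}dt .
$$
Consequently
$$
A_K^\star\le d_0+D_K,\qquad d_0=d(\hat T_0,T(0)). \tag{8}
$$
The measurement noise does not appear on the right.

For positive radii $\xi=(\xi_1,\dots,\xi_N)$, define the *margin*
$$
\lambda(\xi)=\min_{c\in\mathcal C}\frac{\|\sum_jc_jp_j\|}{\sum_j|c_j|\xi_j}. \tag{9}
$$
The minimum is attained and is positive under Assumption 1. It is unchanged if $p$ is replaced by any $m\in\mathcal M$. As the noise varies, $\sum_jc_jy_j$ fills a ball of radius $\sum_j|c_j|\xi_j$. Hence $\lambda(\xi)>1$ exactly when no reading with noise radii $\xi$ has one of the five degeneracies above.

The filter rests on the following inequality.

**Lemma 1.** Let $\lambda(\zeta)>1$, and let $f$ be balanced at $m\in\mathcal M$. Then every $x\in\mathcal M$ satisfies
$$
\sum_jf_j^\top(m_j-x_j)\le\sum_j\frac{\|f_j\|}{2\zeta_j}\|m_j-x_j\|^2. \tag{10}
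$$

**Proof.** See Appendix A.

Inequality (10) is a blockwise analogue of Federer's inequality for sets of positive reach [19].

## IV. Competitive Pose Filter on $\mathbb{SE}(3)$ with Prescribed Performance

### A. Filter Design

Suppose that $\xi_j(t_k)\le\bar\xi_j$ for all $j,k$, where $\lambda(\bar\xi)>1$. Choose $\kappa>1$ with $\kappa^2<\lambda(\bar\xi)$, and put $\zeta=\kappa\bar\xi$ and $\Delta=2\|\bar\xi\|$. Each $F_k$ is compact and has diameter at most $\Delta$.

The constraints in (7) become linear under the lift
$$
\Lambda(x)=(x,\|x_1\|^2,\dots,\|x_N\|^2)\in\mathbb R^{4N}.
$$
A point $z=(\bar x,q)$ of $\operatorname{conv}\Lambda(\mathcal M)$ is the mean of $\Lambda$ under a finitely supported distribution on $\mathcal M$. The variance of block $j$ is $s_j=q_j-\|\bar x_j\|^2$. Let $\mathcal Z$ be the set of such $z$ with $s_j\le\bar\xi_j^2$ for all $j$. For $z\in\mathcal Z$ define
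$$
\sigma_j=\sqrt{\zeta_j^2-s_j},\qquad
\psi_z(m)=\max_j\frac{\|m_j-\bar x_j\|-\zeta_j+\sigma_j}{\sigma_j},\qquad
S(z)=\{m\in\mathcal M:\psi_z(m)\le0\}. \tag{11}
$$
The mean $\bar x$ is usually not a rigid configuration. The set $S(z)$ uses the room left by the variances to replace it with one.

**Lemma 2.** There is a constant $L_1$, depending only on the features, $\bar\xi$ and $\kappa$, for which the following hold.

(i) If $z\in\mathcal Z$, $m\in\mathcal M$ and $\psi_z(m)\le2$, then $S(z)$ is nonempty and $\operatorname{dist}(m,S(z))\le L_1\max\{\psi_z(m),0\}$.

(ii) If $z\in\operatorname{conv}\Lambda(F_k)$, then $z\in\mathcal Z$ and $\emptyset\ne S(z)\subseteq F_k$.

**Proof.** See Appendix B.

The filter runs in epochs, the first starting at index $0$. An epoch starting at $k_0$ has *anchor* $m_{k_0}$. Apply one rigid motion to all configurations in the epoch so that the anchor becomes $p$, and start the rule of Fact 1 at $z_{k_0}=\Lambda(p)$. At each later index $k$:

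1. **Ordinary step.** If $F_k$ is within distance $2\Delta$ of the anchor, give $\operatorname{conv}\Lambda(F_k)$ to the rule and obtain $z_k$. Let $m_k$ be a point of $S(z_k)$ nearest to $m_{k-1}$.
2. **Reset step.** Otherwise, let $m_k$ be a point of $F_k$ nearest to $m_{k-1}$. The epoch is now complete, and a new one starts at $k$.

Ties are broken lexicographically. The estimate $\hat T_k$ is the unique pose corresponding to $m_k$.

**Theorem 1.** Let Assumption 1 hold, and let $\xi_j(t_k)\le\bar\xi_j$ for all $j,k$, where $\lambda(\bar\xi)>1$. For every initial estimate and every admissible record, the filter satisfies (5) and
$$
A_K\le C A_K^\star\le C(d_0+D_K)\qquad\text{for all }K. \tag{12}
$$
The constant $C$ depends only on the features, $\bar\xi$ and the chosen $\kappa$.

**Proof.** By Lemma 2(ii), the filter is well defined and $m_k\in F_k$.

Consider the ordinary steps of one epoch. Their sets $F_k$ lie in the ball $\mathcal B=\{x:\|x-p\|\le3\Delta\}$, on which $\Lambda$ has a Lipschitz constant $L_2$. On $\mathcal Z$ one has $\sigma_j\ge\sqrt{\kappa^2-1}\,\bar\xi_j$. Hence there is $L_3$ such that
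$$
|\psi_z(m)-\psi_{z'}(m)|\le L_3\|z-z'\|
$$
whenever $z,z'\in\mathcal Z$ and $m,\bar x,\bar x'\in\mathcal B$.

At every ordinary step $m_{k-1}\in S(z_{k-1})$. This includes the first step of the epoch, because $p\in S(\Lambda(p))$. Thus $\psi_{z_k}(m_{k-1})\le L_3\|z_k-z_{k-1}\|$. If the right side is at most $2$, Lemma 2(i) applies. If it exceeds $2$, then $\|m_k-m_{k-1}\|\le6\Delta\le3\Delta L_3\|z_k-z_{k-1}\|$. In both cases
$$
\|m_k-m_{k-1}\|\le L\|z_k-z_{k-1}\|,\qquad L=L_3\max\{L_1,3\Delta\}. \tag{13}
$$

Let $x_0=m_0$ and $x_k\in F_k$ be a sequence attaining $A_K^\star$. Then $\|x_k-m_k\|\le\Delta$ for every $k$. Let $O$ be the length of this sequence during a given epoch, including the reset step if there is one. Compare the lifted sequence with $\Lambda(m_{k_0}),\Lambda(x_{k_0+1}),\Lambda(x_{k_0+2}),\dots$. By Fact 1 and (13), the ordinary steps cost at most
$$
4NLL_2\big(\|m_{k_0}-x_{k_0}\|+O\big). \tag{14}
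$$

If the epoch is completed at index $k$, then
$$
O\ge\|x_k-m_{k_0}\|-\|m_{k_0}-x_{k_0}\|>\Delta .
$$
Its reset step costs at most $\|x_k-m_{k-1}\|\le O+\Delta\le2O$.

The term $\|m_{k_0}-x_{k_0}\|$ in (14) is zero in the first epoch. In every other epoch it is at most $\Delta$, which is less than the value of $O$ for the preceding epoch. Summing over epochs gives $A_K\le(8NLL_2+2)A_K^\star$. Inequality (8) completes the proof. ∎

The constant does not depend on the horizon, the sampling rate or the motion. In particular, if $\sup_KD_K<\infty$, the total correction is finite even when the measurement noise persists forever.

**Corollary 1.** Under Assumption 1, a deterministic competitive filter exists whenever $\lambda(\xi^\infty)>1$, however large $\xi^0$ is.

**Proof.** Choose $\bar\xi$ slightly larger than $\xi^\infty$ with $\lambda(\bar\xi)>1$. Choose $k_*$ so that $\xi_j(t_k)\le\bar\xi_j$ for all $j$ and $k>k_*$. Up to $k_*$, move to a nearest point of $F_k$. Each such step costs at most the corresponding optimal step plus $2\|\xi^0\|$. Then start the filter of Theorem 1. Starting from $m_{k_*}$ adds at most $2\|\xi^0\|$ to the length of the remaining optimal sequence. Thus $A_K\le CA_K^\star+2(k_*+C)\|\xi^0\|$. ∎

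### B. Sharpness of the Threshold

**Theorem 2.** Let Assumption 1 hold, and let $\lambda(\xi^\infty)<1$. Take any causal filter, possibly randomized, that satisfies (5) on all admissible records. For all $C,C_0>0$ there are an admissible record with $T(0)=\mathbf I_4$ and an index $K$ such that
$$
\mathbb EA_K>C(d_0+D_K)+C_0 .
$$
In particular, no competitive filter exists.

**Proof.** The filter will be made to play the game of Fact 2. Write $\xi=\xi^\infty$ and $\lambda=\lambda(\xi)\in(0,1)$. Take $\mathcal Y_m=0$, and identify each pose with its image under $h$.

*Step 1: a critical axis.* Let $c$ attain (9), with support $J$, normalized so that $\sum_j|c_j|\xi_j=1$. Then $\sum_jc_jp_j=\lambda u$ for a unit vector $u$. For $j\in J$ put
$$
\epsilon_j=\operatorname{sign}c_j,\qquad o_j=p_j-\epsilon_j\lambda\xi_ju .
$$
Then $\sum_jc_jo_j=0$.

Let $W$ be the space of vectors $c'$ supported in $J$ with $\sum_jc'_j\chi_j=0$. It has dimension at most two and lies in $\mathcal C\cup\{0\}$. On $W$, the function $\|\sum_jc'_jp_j\|-\lambda\sum_j|c'_j|\xi_j$ is minimized at $c$ and is differentiable there. Hence $u^\top\sum_jc'_jo_j=0$ for all $c'\in W$.

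The map $c'\mapsto\sum_jc'_jo_j$ on $W$ has $c$ in its kernel. Its image therefore lies in $\mathbb Rn$ for some unit vector $n\perp u$. This image contains $o_j$ for each direction in $J$, and $o_i-o_j$ for each pair of landmarks in $J$. So some line with direction $n$ contains all the landmark points $o_j$, and rotation about it fixes every $o_j$.

Let $x(\varphi)$ be $p$ rotated about this line by $\varphi$, and let $u_\varphi$ be $u$ rotated about $n$ by $\varphi$. Then
$$
x_j(\varphi)=o_j+\epsilon_j\lambda\xi_ju_\varphi\qquad(j\in J).
$$
Fix $\bar\varphi\in(0,\pi/6]$ such that $\|x_j(\varphi)-p_j\|\le\xi_j$ for all $j$ whenever $|\varphi|\le\bar\varphi$.

*Step 2: readings that forbid an arc.* Given an angle $\alpha$ and $\gamma\in(0,\pi)$, let $\tau>0$ solve $\lambda^2+2\tau^2+2\lambda\tau\cos\gamma=1$. A positive root exists because $\lambda<1$. Define two readings by
$$
y_j^\pm=o_j-\epsilon_j\xi_j\tau(u_\alpha\pm n)\quad(j\in J),\qquad y_j^\pm=p_j\quad(j\notin J). \tag{15}
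$$
For $j\in J$,
$$
\|x_j(\varphi)-y_j^\pm\|^2=\xi_j^2\big(\lambda^2+2\tau^2+2\lambda\tau\cos(\varphi-\alpha)\big).
$$
So $x(\varphi)$ fits both readings with radii $\xi$ whenever $|\varphi|\le\bar\varphi$ and $\cos(\varphi-\alpha)\le\cos\gamma$.

For an arbitrary $x\in\mathcal M$, the vector $g(x)=\lambda^{-1}\sum_jc_jx_j$ has unit length. Write it as $\cos\vartheta\,u_\varphi+\sin\vartheta\,n$, with latitude $\vartheta(x)$ and longitude $\varphi(x)$. If $x$ fits both readings, then
$$
\|\lambda g(x)+\tau(u_\alpha\pm n)\|=\Big\|\sum_jc_j(x_j-y_j^\pm)\Big\|\le1 .
$$
Squaring gives
$$
\cos\vartheta\cos(\varphi-\alpha)+|\sin\vartheta|\le\cos\gamma. \tag{16}
$$

Fix an integer $r\ge1$, put $\delta=\bar\varphi/r$, and call the angles $\varphi_i=i\delta$, $|i|\le r$, *sites*. To site $i$ assign four readings: the pair (15) with $(\alpha,\gamma)=(\pi,\pi-\bar\varphi)$, and the pair with $(\alpha,\gamma)=(\varphi_i,\delta)$. Every $x(\varphi_{i'})$ with $i'\ne i$ fits all four.

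Conversely, suppose $x$ fits all four. For the first pair, (16) gives $|\varphi|\le\bar\varphi$ and $|\sin\vartheta|\le1-\cos\bar\varphi<1/2$. For the second it gives $|\varphi-\varphi_i|\ge\delta$, since $\cos\vartheta+|\sin\vartheta|\ge1$. Thus $x$ lies in the open subset of $\mathcal M$
$$
U_i=\{x:\ |\sin\vartheta|<1/2,\ |\varphi|<\bar\varphi+\delta/4,\ |\varphi-\varphi_i|>3\delta/4\}.
$$
On $\bigcup_iU_i$, the longitude has a Lipschitz constant $L_4$ that does not depend on $r$.

By compactness, there is an integer $M$ with the following property for every $i$. If $x\in\mathcal M$ violates none of the $4N$ inequalities for site $i$ by more than $2/M$, then $x\in U_i$.

*Step 3: the game.* First present the reading $p$ until $\xi_j(t)\le\xi_j+1/M$ for all $j$. Then, for each request $i$, present its four readings cyclically $M$ times. Call this block of readings a *stage*, and call it *good* if some estimate in it lies in $U_i$.

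If a stage costs less than $1$, one of its cycles costs less than $1/M$. The estimates in that cycle violate no inequality by more than $2/M$, so the stage is good. Every bad stage therefore costs at least $1$.

Define a player that starts at site $0$ and moves only when its own site $i$ is requested. If that stage is good, take its first estimate $x\in U_i$ and move to a site nearest to $\varphi(x)$. This site is within $\delta/2$ of $\varphi(x)$, so it differs from $i$. If the stage is bad, move to any other site.

Suppose that two consecutive moves use good stages, with estimates $x$ and $x'$, and that the second move is from $i$ to $i'$. Then $|\varphi(x)-\varphi_i|\le\delta/2$ and $|\varphi(x')-\varphi_i|>3\delta/4$. Hence $|\varphi(x')-\varphi(x)|>\delta/4$, and
$$
|\varphi_{i'}-\varphi_i|\le|\varphi(x')-\varphi(x)|+\delta\le5L_4\|x'-x\| .
$$
Every other move is the first move, a move in a bad stage, or the next move after one in a bad stage. Each costs at most $2\bar\varphi$. The player's total cost is therefore at most $(5L_4+4\bar\varphi)A_K+2\bar\varphi$.

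For a fixed finite request sequence, let the true pose move along $x(\varphi)$ as an optimal offline player does, changing sites between stages. Take $b=0$ and $\omega=-\mathcal Y$. This record is admissible, and $D_K$ equals $L_5$ times the offline optimum, where $L_5=\|dx/d\varphi\|$ is constant.

If the theorem were false, the player would have competitive ratio at most $(5L_4+4\bar\varphi)CL_5$ on $2r+1$ points, for every $r$. This contradicts Fact 2. ∎

The specification in [1] differs from (5). It uses a reconstructed pose $(R_y,P_y)$ and the errors $\tilde R=\hat RR_y^\top$ and $\tilde P=\hat P-\tilde RP_y$. With symmetric bounds it reads
$$
\|\tilde R\|_I\le\eta_0(t_k),\qquad |\tilde P_i|\le\eta_i(t_k)\quad(i=1,2,3), \tag{17}
$$
where each $\eta_i(t)$ decreases to a positive limit $\eta_i$. Here a record is called admissible if (17) holds with the true pose in place of the estimate.

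**Proposition 1.** Let Assumption 1 hold. For any deterministic causal filter satisfying (17), the total correction is unbounded over admissible records in which the body rests at $P=0$ and the velocity measurements are exact. Since $A_K^\star$ is bounded on these records, the filter is not competitive.

**Proof.** Relabel the axes so that $\eta_1\le\eta_2,\eta_3$. Take $\mathcal Y_m=0$ and $R_y=\mathbf I_3$. Fix a small $\delta>0$, and put $\rho=\eta_1/\cos\delta$.

At the start of a stage, let $n=\hat R^\top e_1$. Present $P_y=\rho n$ and $P_y=-\rho n$ alternately until $\hat R^\top e_1$ makes an angle of at least $\delta/2$ with $n$. A completed stage costs at least $c_1\delta$ for a constant $c_1>0$, because attitude is Lipschitz with respect to $d$.

If a stage never ends, its cost is infinite. Otherwise the estimates would converge, and the limit would satisfy $|\hat P_1\mp\rho e_1^\top\hat Rn|\le\eta_1$ for both signs. This is impossible, since $\rho e_1^\top\hat Rn\ge\rho\cos(\delta/2)>\eta_1$.

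A true pose $(R,0)$ with $\|R\|_I\le\eta_0$ fits the readings of a stage unless $Rn$ is within angle $\delta$ of some $\pm e_i$. The excluded attitudes have normalized Haar measure at most $3(1-\cos\delta)\le3\delta^2/2$. Let $\upsilon>0$ be the measure of $\{R:\|R\|_I\le\eta_0\}$. Then some fixed $R$ fits all readings in the first $\lfloor\upsilon/(2\delta^2)\rfloor$ stages. Their cost is either infinite or at least $c_1\delta\lfloor\upsilon/(2\delta^2)\rfloor$, which tends to infinity as $\delta\to0$. ∎

### C. Unknown Bias and True Error

In (12), a constant bias contributes a term that can grow linearly with time. To remove it, let the filter keep an estimate $\hat b_k$ and propagate with $\mathcal Y_m-\hat b_k$ after $t_k$. The correction (6) is measured from this prediction. Let $N_K$ count the changes of $\hat b_k$ up to index $K$, so that corrections cannot be hidden in the bias estimate.

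**Assumption 2.** There are constants $\beta,\bar P,\bar t>0$, with $\beta$ known, such that $\|b\|\le\beta$, $\|P(t)\|\le\bar P$ and $t_k-t_{k-1}\le\bar t$.

**Theorem 3.** Under Assumption 2 and the hypotheses of Theorem 1, there is a randomized causal filter that always satisfies (5) and obeys
$$
\mathbb E[A_K+N_K]\le C'\Big(d_0+\int_0^{t_K}\|\omega\|\,dt+\log(2+t_K)\Big) \tag{18}
$$
on every admissible record. The constant $C'$ depends only on the features, $\bar\xi,\kappa,\beta,\bar P$ and $\bar t$.

**Proof.** Since $P$ is bounded, the integrand defining $D_K$ is at most $\Gamma\|(\delta_\Omega,\delta_V)\|$ for a constant $\Gamma$.

For each $i\ge1$, take a $2^{-i}$-net of $\{b'\in\mathbb R^6:\|b'\|\le\beta\}$ with at most $(1+2^{i+1}\beta)^6$ points. Let $\pi_0$ be the mixture that gives weight $2^{-i}$ to the uniform distribution on net $i$. For each net point $b'$, run the filter of Theorem 1 with velocity $\mathcal Y_m-b'$, and let $\ell_k(b')$ be its $k$th correction. Put
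$$
\pi_k(b')=Z_k^{-1}\pi_0(b')\exp\Big(-\sum_{i\le k}\ell_i(b')\Big),
$$
where $Z_k$ is the normalizing constant.

Select among these filters by the shrinking dartboard rule of [20]. Draw $\hat b_0$ from $\pi_0$. At step $k$, keep $\hat b_{k-1}$ with probability $e^{-\ell_k(\hat b_{k-1})}$, and otherwise redraw from $\pi_k$. Output the estimate of the filter indexed by $\hat b_k$. It satisfies (5).

If $\hat b_{k-1}$ has law $\pi_{k-1}$, the probability of redrawing is $\theta_k=1-Z_k/Z_{k-1}$. The law of $\hat b_k$ is then $\pi_{k-1}e^{-\ell_k}+\theta_k\pi_k=\pi_k$. By induction this holds for all $k$, and
$$
\mathbb EN_K\le\sum_{k\le K}\theta_k\le-\log Z_K .
$$

Take the least $i\ge1$ with $2^i\ge t_K$, and a point $b'$ of net $i$ within $2^{-i}$ of $b$. Theorem 1 gives
$$
-\log Z_K\le\log\frac1{\pi_0(b')}+C\Big(d_0+\Gamma+\Gamma\int_0^{t_K}\|\omega\|\,dt\Big). \tag{19}
$$
The first term is at most a constant times $\log(2+t_K)$.

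It remains to bound $A_K$. All the filters output poses satisfying (5), so the actual correction is at most $\ell_k(\hat b_{k-1})$, plus $\Delta$ in case of a redraw. Put $B=2\Delta+2\beta\Gamma\bar t$. Comparison with the true pose at $t_{k-1}$ and $t_k$ gives, for every $b'$,
$$
\ell_k(b')\le B+\Gamma\int_{t_{k-1}}^{t_k}\|\omega\|\,dt+d_0\mathbf 1_{\{k=1\}} .
$$
Also $\min\{\ell,B\}\le(1+B)(1-e^{-\ell})$ for all $\ell\ge0$. Hence
$$
\mathbb EA_K\le(1+B+\Delta)\sum_{k\le K}\theta_k+\Gamma\int_0^{t_K}\|\omega\|\,dt+d_0 .
$$
Together with (19), this proves (18). ∎

**Remark 1** (The logarithm is necessary). Take a constant funnel, $t_k=k$, $R=\mathbf I_3$ and $\omega=0$. Let feature $1$ be a landmark. For a small $\varrho>0$ and independent fair signs $\epsilon_1,\epsilon_2,\dots$, let the angular bias be zero and put
$$
b_V=\varrho\sum_{i\ge1}\epsilon_i3^{-i}e_1,\qquad
P(k)=-k\varrho\sum_{i\ge1:\ 3^i\ge k}\epsilon_i3^{-i}e_1 .
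$$
Interpolate $P$ linearly. Then $\|P\|\le3\varrho/2$, and the measured velocity up to time $k$ involves only the signs with $3^i<k$.

Use the reading $p$ at all times, except that $y_1=p_1+\epsilon_i(\xi_1+\varrho/2)e_1$ at time $3^i$. This record is admissible for small $\varrho$. The two possible balls around $y_1$ are a distance $\varrho$ apart, and the prediction is independent of $\epsilon_i$. So for every filter and every $K$, some choice of signs gives $\mathbb EA_K\ge\frac\varrho2\lfloor\log_3K\rfloor$.

When the noise explores the whole funnel, a small correction forces a small true error.

**Corollary 2.** In Theorem 1 or Theorem 3, let the funnel be constant and the record random. Suppose that, given the earlier readings and the motion and velocity errors up to $t_k$, each $\nu_{j,k}$ has a density of at least $c_0>0$ on the ball of radius $\xi_j$. Then
$$
\sum_{k\le K}\mathbb E\,d(\hat T_k,T_k)^2\le C''\,\mathbb EA_K, \tag{20}
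$$
where $C''$ depends only on $c_0$ and $\xi$. In particular, for the filter of Theorem 3 with $\omega=0$ and bounded $d_0$, the sum is $O(\log(2+t_K))$. For the filter of Theorem 1 with $\mathbb E[d_0+\sup_KD_K]<\infty$, one has $\hat T_kT_k^{-1}\to\mathbf I_4$ almost surely.

**Proof.** Fix $j$ and $k$. Let $\ell$ be the $k$th correction, and put $e=h_j(\hat T_k^-)-h_j(T_k)$, $s=\min\{\|e\|,\xi_j\}$ and $\nu=\nu_{j,k}$. By (5), $\ell\ge\|e-\nu\|-\xi_j$.

For $s>0$, consider the points $\nu$ of the ball with $\|\nu\|\ge\xi_j-s/8$ and at angle at most $\pi/3$ from $-e$. They fill at least the fraction $s/(32\xi_j)$ of its volume. At each of them, $\|e-\nu\|\ge\|\nu\|+s/2\ge\xi_j+3s/8$. Hence $\mathbb Es^2$ is at most a constant times $\mathbb E\ell$.

After the correction, the error in block $j$ is at most
$$
\min\{2\xi_j,\|e\|+\ell\}\le2s+\min\{\ell,2\xi_j\}.
$$
Its square is at most $8s^2+4\xi_j\ell$. Summing over $j$ and $k$ gives (20). The two consequences follow from (18) and (12). ∎

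## V. Examples

The following values are exact consequences of (9).

*Landmarks with a common radius.* Let all features be landmarks, with $\xi_j^\infty=\xi$. Up to scaling and permutation, each $c\in\mathcal C$ has entries $1,-\alpha,-(1-\alpha)$ with $\alpha\in[0,1]$. Minimizing over $\alpha$ gives the distance from one landmark to the segment joining two others. Therefore
$$
\lambda=\frac{a_{\min}}{2\xi},
$$
where $a_{\min}$ is the smallest altitude among all landmark triangles. A competitive filter exists for $\xi<a_{\min}/2$, and none exists for $\xi>a_{\min}/2$. One thin triangle is enough to rule out competitiveness, even if the other landmarks determine the pose well.

*Two directions and one landmark.* No $c\in\mathcal C$ involves the landmark, so its radius is unrestricted. For unit directions at angle $\gamma\in(0,\pi/2]$ with common steady-state radius $\xi$,
$$
\lambda=\frac{\sin(\gamma/2)}{\xi}.
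$$
The two directions simulated in [1] have $\cos\gamma=1/\sqrt3$. For that geometry, with bounded noise, the threshold is $\xi=\sqrt{(1-1/\sqrt3)/2}\approx0.46$.

## VI. Conclusion

For sampled measurements of features in general position, with noise inside the funnel, the margin (9) determines whether prescribed performance can be kept with a correction comparable to the noncausal optimum. This is possible when $\lambda(\xi^\infty)>1$ and impossible when $\lambda(\xi^\infty)<1$. Below the threshold, and under Assumption 2, an unknown constant bias adds an expected cost of the optimal order $\log t$.

The case $\lambda(\xi^\infty)=1$ and exactly degenerate feature sets remain open. The constant $L_1$ comes from a compactness argument and is not explicit. The filters may use the whole measurement history, and Theorem 3 uses a countable bank of them, so an efficient implementation is a further open problem.

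## Appendix A: Proof of Lemma 1

Discard the indices with $f_j=0$. For the others put $w_j=\|f_j\|/\zeta_j$ and $y_j=m_j-f_j/w_j$, so that $\|m_j-y_j\|=\zeta_j$. Expanding squares shows that (10) is equivalent to
$$
\sum_jw_j\|x_j-y_j\|^2\ge\sum_jw_j\|m_j-y_j\|^2. \tag{21}
$$

*Reduction to one axis.* This part is the classical treatment of weighted least-squares alignment [2], [3]. Translate so that $\sum_jw_j\chi_jm_j=0$. By (2), $\sum_jw_j\chi_jy_j=0$ as well, and $H=\sum_jw_jm_jy_j^\top$ is symmetric.

Write $x_j=Qm_j+\chi_ja$, where $Q$ is a rotation by $\theta$ about a unit vector $n$. The left side of (21) minus the right side equals
$$
\|a\|^2\sum_jw_j\chi_j+2(1-\cos\theta)\big(\mathrm{Tr}\,H-n^\top Hn\big).
$$
It suffices to prove $\mathrm{Tr}\,H-n^\top Hn\ge0$ when $n$ is an eigenvector for the largest eigenvalue of $H$.

For this $n$, put $r_j=m_j-(n^\top m_j)n$ and $z_j=n^\top y_j$. Since $Hn$ is parallel to $n$, and by the choice of origin,
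$$
\sum_jw_jz_jr_j=0,\qquad\sum_jw_j\chi_jr_j=0. \tag{22}
$$
From now on keep only the indices with $r_j\ne0$, and put $\rho_j=r_j^\top y_j/\|r_j\|$. Then
$$
\mathrm{Tr}\,H-n^\top Hn=\sum_jw_j\|r_j\|\rho_j. \tag{23}
$$
The components of $m_j-y_j$ along $r_j$ and $n$ give
$$
(\|r_j\|-\rho_j)^2+(n^\top m_j-z_j)^2\le\zeta_j^2. \tag{24}
$$

*Claim.* If $c$ is supported on the remaining indices and $\sum_jc_jz_j=\sum_jc_j\chi_j=0$, then $\sum_j|c_j|\rho_j\ge0$.

Every vector of a subspace is a sum of vectors of that subspace that have minimal support and whose nonzero entries agree with it in sign [21]. The quantity $\sum_j|c_j|\rho_j$ is additive over such a sum. So assume that $c\ne0$ has minimal support.

The vectors $(z_j,\chi_j)$ lie in $\mathbb R^2$, so the support has at most three elements. Those belonging to directions lie on one line, so the support has at most two directions. Thus $c\in\mathcal C$.

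Suppose that $\sum_j|c_j|\rho_j<0$. Then
$$
\Big\|\sum_jc_jr_j\Big\|\le\sum_j|c_j|\,\|r_j\|\le\sum_j|c_j|(\|r_j\|-\rho_j).
$$
Moreover, $\sum_jc_jm_j=\sum_jc_jr_j+n\sum_jc_j(n^\top m_j-z_j)$, and the two terms are orthogonal. The triangle inequality in $\mathbb R^2$ and (24) give
$$
\Big\|\sum_jc_jm_j\Big\|
\le\Big\|\sum_j|c_j|\big(\|r_j\|-\rho_j,\ |n^\top m_j-z_j|\big)\Big\|
\le\sum_j|c_j|\zeta_j .
$$
This contradicts $\lambda(\zeta)>1$ and proves the claim.

*Averaging.* For a unit vector $e\perp n$, the coefficients $c_j=w_je^\top r_j$ satisfy the hypotheses of the claim, by (22). Hence
$$
\sum_jw_j|e^\top r_j|\rho_j\ge0 .
$$
The average of $|e^\top r_j|$ over the unit circle in $n^\perp$ is $\frac2\pi\|r_j\|$. So (23) is nonnegative, which proves (21). ∎

## Appendix B: Proof of Lemma 2

*(i)* Suppose that $0<\psi_z(m)\le2$, and let $J$ be the set of indices attaining the maximum in (11). For $j\in J$ put
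$$
d_j=\|m_j-\bar x_j\|=\zeta_j+(\psi_z(m)-1)\sigma_j .
$$
Then $d_j>0$ and $|d_j-\zeta_j|\le\sigma_j$. Squaring gives $d_j^2+s_j\le2\zeta_jd_j$. Put $u_j=(m_j-\bar x_j)/d_j$.

Let $f$ be balanced at $m$ and supported in $J$. Since $\lambda(\kappa\zeta)=\lambda(\bar\xi)/\kappa^2>1$, Lemma 1 applies with radii $\kappa\zeta$. Averaging (10) over a distribution that represents $z$ yields
$$
\sum_{j\in J}d_jf_j^\top u_j
\le\sum_{j\in J}\frac{\|f_j\|}{2\kappa\zeta_j}(d_j^2+s_j)
\le\frac1\kappa\sum_{j\in J}d_j\|f_j\|. \tag{25}
$$

For a probability vector $w$ on $J$, consider the vector with blocks $w_ju_j$ on $J$ and zero elsewhere. There is $\gamma>0$, independent of $z$, $m$ and $w$, such that its projection onto the tangent space at $m$ has norm at least $\gamma$.

To see this, suppose that the projections tend to zero along a sequence indexed by $i$. Rigid motions preserve (25), so take $m=p$ throughout. Along a subsequence, $J$ is fixed, $w^{(i)}\to w$ and $u_j^{(i)}\to u_j$. The limit $f=(w_ju_j)_j$ is nonzero and balanced at $p$. For large $i$, one has $f_j^\top u_j^{(i)}>\|f_j\|/\kappa$ whenever $f_j\ne0$. Since every $d_j^{(i)}$ is positive, this contradicts (25).

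For fixed $z$ and $m$, these projections form a compact convex set. Let $v$ be its point of least norm. The unit tangent vector $\eta=-v/\|v\|$ satisfies $u_j^\top\eta_j\le-\gamma$ for all $j\in J$. Put $L_1=2\max_j\zeta_j/\gamma$. Along a smooth curve in $\mathcal M$ leaving $m$ with velocity $\eta$, the right derivative of $\psi_z$ is at most $-2/L_1$.

The distance bound now follows by the standard passage from slopes to error bounds [22]. Given $m$ with $0<\psi_z(m)\le2$, let $m'$ minimize the continuous coercive function
$$
x\longmapsto\max\{\psi_z(x),0\}+\|x-m\|/L_1
$$
on $\mathcal M$. Comparison with $x=m$ gives $\psi_z(m')\le2$ and $\|m'-m\|\le L_1\psi_z(m)$. If $\psi_z(m')>0$, the descent curve at $m'$ lowers the first term at rate at least $2/L_1$ and raises the second at rate at most $1/L_1$. This contradicts minimality, so $m'\in S(z)$. If instead $\psi_z(m)\le0$, then $m\in S(z)$ already.

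*(ii)* Let $y_j$ and $\xi_j\le\bar\xi_j$ be the centres and radii in (7). Represent $z$ by a distribution on $F_k$. Averaging the constraints gives
$$
\|\bar x_j-y_j\|^2+s_j\le\xi_j^2,
$$
so $z\in\mathcal Z$.

The function $t\mapsto t-\sqrt{t^2-s_j}$ is nonincreasing for $t\ge\sqrt{s_j}$. Hence every $m\in S(z)$ satisfies
$$
\|m_j-y_j\|\le\zeta_j-\sqrt{\zeta_j^2-s_j}+\sqrt{\xi_j^2-s_j}\le\xi_j ,
$$
and $S(z)\subseteq F_k$.

Finally, every $x\in F_k$ satisfies $\|x_j-\bar x_j\|\le\xi_j+\sqrt{\xi_j^2-s_j}\le\zeta_j+\sigma_j$. Thus $\psi_z(x)\le2$, and part (i) shows that $S(z)$ is nonempty. ∎
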